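# Random Projections with a Moving Origin and Sharp Thresholds for Approximate Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nearest neighbor data structure that applies a Johnson–Lindenstrauss matrix one row at a time and moves the origin after every row. On any Hadamard manifold with computable distance, exponential and logarithm maps, it finds a $(\sqrt2+\varepsilon)$-approximate nearest neighbor by descending $O(\varepsilon^{-2}\log n)$ levels of a tree of size $n^{O(\varepsilon^{-2})}$. By embedding matrices into such manifolds, we obtain approximation $2+\varepsilon$ for the rank distance and for the nuclear norm on integer matrices. The same tree gives $3+\varepsilon$ for every fixed Schatten norm with $2<p<\infty$, with polynomial storage for fixed $\varepsilon$. The algorithms are randomized and use real arithmetic. Under the orthogonal vectors hypothesis, the factor $\sqrt2$ is optimal already for positive definite matrices, the factor $2$ is optimal for rank, and the factor $3$ is optimal as $p\to\infty$.

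**Key words.** approximate nearest neighbors, random projections, nonpositive curvature, rank distance, Schatten norms

## 1. Introduction.

In *$c$-approximate nearest neighbor* ($c$-ANN) searching, a database $P$ of $n\ge2$ points is preprocessed so that, given a query $x$, one can quickly report a point of $P$ at distance at most $c\cdot\min_{u\in P}d(x,u)$ from $x$. In Euclidean space, every $c>1$ is achievable with polynomial storage and query time polynomial in the dimension and $\log n$ [13, 19]. The algorithm of Ailon and Chazelle [2] shows the ingredients clearly. A database point close to the query, called a *handle*, fixes the scale. A random projection reduces the dimension to $O(\log n)$. A table does the rest.

This paper asks how far handles and random projections can go when the points are matrices. Three distances are standard:

- The *rank distance* is $\operatorname{rank}(A-A')$.
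- The *Schatten distance* $\|A-A'\|_p$ is the $\ell_p$-norm of the singular values of $A-A'$. The case $p=1$ is the nuclear norm. We also allow $0<p<1$.
- The *affine-invariant distance* between positive definite matrices is
$$d_{\mathcal P}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_2 .$$

The Euclidean method does not transfer directly. The nuclear norm, for example, has neither Johnson–Lindenstrauss dimension reduction [20] nor sketches of constant size and constant distortion [5]. We show that a single Gaussian matrix nevertheless suffices, provided that each of its rows is applied from a different origin. For the first and third distances, the resulting approximation factor is the best possible under a standard complexity hypothesis.

### 1.1. History of searching beyond Euclidean space.

Indyk [12] obtained approximation $O(\log\log D)$ in $\ell_\infty^D$ and observed that any factor below $3$ would solve subset queries. Andoni, Naor, Nikolov, Razenshteyn, and Waingarten [6, 7] derived data-dependent partitions from nonlinear spectral gaps. Their results give constant approximations for Schatten norms, with constants that grow with $p$. Kush, Nikolov, and Tang [18] recast this approach in terms of average-distortion embeddings and obtained polynomial preprocessing for Schatten norms with $1\le p\le2$.

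For $\ell_p$ with $p>2$, Bao et al. [9] reached an approximation independent of $p$, with a storage exponent that depends on $p$. Krauthgamer and Petruschka [17] treat fast queries in the same spaces, and Krauthgamer and Lee [16] treat negatively curved spaces with bounded local geometry. See [4] for a survey.

The geometric starting point of our work is known. Taking logarithms at a barycenter embeds a nonpositively curved manifold into Euclidean space with constant average distortion, an argument used by Wang [23] and by Izeki and Nayatani [14]. Our contributions are a search procedure that loses no constant factor, an embedding that brings rank and Schatten distances into this setting, and the lower bounds. We know of no earlier constant approximation for the rank distance with polynomial storage and sublinear query time.

On the side of hardness, the distributed PCP method of Abboud, Rubinstein, and Williams [1] was used by Rubinstein [21] to show that the complexity of Euclidean $(1+\varepsilon)$-ANN must deteriorate as $\varepsilon\to0$. We use his protocol to obtain hardness at fixed constants.

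### 1.2. Approximation thresholds.

Matrices in the database and in queries are $m\times m$, with integer entries of absolute value at most $2^B$. We count real arithmetic operations, including square roots, exponentials, logarithms and Gaussian sampling, and charge $O(m^3)$ for a spectral decomposition. Each query must succeed with probability at least $0.99$ over the preprocessing. Throughout, $0<\varepsilon\le 1/2$.

Call $c$ *attainable* if, for some $\gamma>0$, there is a $c$-ANN structure with preprocessing time $\operatorname{poly}(n,m,B)$ and query time $n^{1-\gamma}\operatorname{poly}(m,B)$. The *threshold* of a distance is the infimum of the attainable factors. For Euclidean distance it is $1$. We prove the following bounds.

| Distance | Threshold at least | Threshold at most |
|---|---|---|
| affine-invariant | $\sqrt2$ | $\sqrt2$ |
| rank | $2$ | $2$ |
| Schatten, $0<p<2$ | $2^{1/p-1/2}$ | $2^{1/p}$ |
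| Schatten, $2<p<\infty$ | $\max\{2^{1/2-1/p},\,3-O(\frac{\log p}{p})\}$ | $3$ |

The upper bounds are unconditional, and their query time is $\operatorname{poly}(m,B)\log n$ for each fixed factor above the stated value. Section 2 builds the data structure, and sections 3 and 4 apply it.

The lower bounds, proved in section 5, assume the orthogonal vectors hypothesis. They imply that the Frobenius norm is the only Schatten norm of finite exponent whose threshold is $1$.

## 2. The projection tree.

Let $(M,d)$ be a metric space, and let $\mathcal B(h,\rho)$ be the closed ball of radius $\rho$ about $h$. All the geometry that we need is contained in one definition.

**DEFINITION 1.** *Let $Q\subseteq M$ be finite, let $w$ be a probability distribution on $Q$, and let $\Delta>0$ be at least the diameter of $Q$. A $(c,\delta)$-test for $(Q,w,\Delta)$ consists of a point $z\in Q$ and maps $f$ and $g$, from $M$ and $Q$ respectively into the Euclidean unit ball of $\mathbb R^D$, with the following property. For all $x\in M$ and $u\in Q$,*
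$$d(x,z)>\max\Big\{c\,d(x,u),\frac{\Delta}{48}\Big\}\quad\Longrightarrow\quad\Big\langle f(x),\;g(u)-\sum_{v\in Q}w(v)g(v)\Big\rangle\ge\delta. \tag{1}$$

Thus, when the candidate $z$ is a poor answer, the true neighbor is better correlated with the query than an average point is. The maps $f$ and $g$ may depend on $w$.

**LEMMA 1 (the tree lemma).** *Let $c\ge4/3$ and $0<\delta\le1$. Suppose that every triple $(Q,w,\Delta)$ with $Q\subseteq P$ has a $(c,\delta)$-test in dimension $D$. Then there is a random tree of depth $T=O(\delta^{-2}\log n)$, with at most four children per node, that answers any fixed $c$-ANN query with probability at least $0.99$.*

*A query follows one path. At each node it computes at most two distances, one value of $f$, and one inner product in $\mathbb R^D$. Building a node takes at most one test, $O(n^2)$ distances, and $D\operatorname{poly}(n)$ further operations.*

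The idea is to maintain a distribution over the database, in the manner of multiplicative weights [8]. At each node, a handle identifies the scale at which the distribution lives. If the query is at a much larger or much smaller scale, half of the weight can be discarded. Otherwise the sign of one random projection, as in [11], shifts a little weight toward the true neighbor.

*Proof.* Set $T=\lceil40\delta^{-2}\ln(100n)\rceil$ and $\eta=\delta/16$. Draw independent standard Gaussian vectors $\xi_0,\dots,\xi_{T-1}\in\mathbb R^D$. They are the only randomness used.

**Construction.** Each node carries a probability distribution $w$ on $P$, with support $S$. The root is uniform. At a node of depth $t<T$, let $\mathcal B(h,\rho)$ be a ball of smallest radius with $h\in S$ and weight at least $1/2$. The point $h$ is the handle. The *far* child carries $w$ conditioned on $S\setminus\mathcal B(h,\rho)$, and is omitted if this set is empty.

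If $\rho>0$, let $Q=S\cap\mathcal B(h,8\rho)$, and let $\tilde w$ be $w$ conditioned on $Q$. Take a test $(z,f,g)$ for $(Q,\tilde w,16\rho)$ and create three more children. The *near* child carries $w$ conditioned on $\mathcal B(z,2\rho/3)$. For $s=\pm1$, child $s$ carries the distribution on $Q$ given by
$$w_s(u)\ \propto\ \tilde w(u)\exp\big(\eta s\langle\xi_t,g(u)\rangle\big). \tag{2}$$
The node stores only $h,\rho,z$, a description of $f$, and pointers to its children. Figure 1 gives the query algorithm.

```
QUERY(x)
  start at the root
  for t = 0, ..., T-1
    record h, and also z if it is defined
    if d(x,h) >= 4ρ        move to the far child (stop if it is absent)
    else if d(x,z) <= ρ/3  move to the near child
    else                   move to child s = sign <ξ_t, f(x)>
  return the recorded point closest to x
```

FIG. 1. *Searching the projection tree.*

**One step.** Fix $x$, a nearest neighbor $u^*$, and $r=d(x,u^*)$. Call a node *good* if its point $h$ or $z$ is within distance $cr$ of $x$. Suppose that the search is at a node of depth $t<T$ that is not good, and that $u^*\in S$. We claim that the next node exists, that its distribution $w'$ has $u^*$ in its support, and that
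$$\mathbf E\Big[\frac1{w'(u^*)}\ \Big|\ \xi_0,\dots,\xi_{t-1}\Big]\le\Big(1-\frac{\delta^2}{40}\Big)\frac1{w(u^*)}. \tag{3}$$

Suppose first that $d(x,h)\ge4\rho$, which covers the case $\rho=0$. If $u^*$ were in $\mathcal B(h,\rho)$, we would have $r\ge\frac34d(x,h)$, and the node would be good. Hence $u^*$ survives in the far child, where its weight is at least doubled.

From now on $d(x,h)<4\rho$. Then $d(u^*,h)\le2d(x,h)<8\rho$, so $u^*\in Q$. If $d(x,z)\le\rho/3$, then likewise $u^*\in\mathcal B(z,2\rho/3)$. This ball has weight less than $1/2$ by the minimality of $\rho$, so the weight of $u^*$ is again at least doubled.

In the remaining case, the premise of (1) holds for $u=u^*$. In particular $f(x)\ne0$. Put
$$V_u=\eta s\langle\xi_t,\,g(u)-g(u^*)\rangle .$$
The current node does not depend on $\xi_t$, and $\mathbf E[s\xi_t]=\sqrt{2/\pi}\,f(x)/\|f(x)\|$. Since $\|f(x)\|\le1$, implication (1) gives
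$$\sum_u\tilde w(u)\,\mathbf E[V_u]\le-\tfrac34\eta\delta .$$
For every real $v$ we have $e^v\le1+v+2(\cosh v-1)$. Also $\mathbf E[\cosh V_u]\le e^{2\eta^2}$, because $\cosh$ is even and $\|g(u)-g(u^*)\|\le2$. Therefore, by (2),
$$\mathbf E\Big[\frac{\tilde w(u^*)}{w'(u^*)}\Big]=\sum_u\tilde w(u)\,\mathbf E[e^{V_u}]\le1-\tfrac34\eta\delta+5\eta^2=1-\frac{7\delta^2}{256}.$$
As $\tilde w(u^*)\ge w(u^*)$, this proves (3).

**The whole path.** If none of the first $t$ nodes is good, let $R_t$ be the reciprocal of the weight of $u^*$ at depth $t$. Otherwise let $R_t=0$. Then $R_0=n$, and (3) gives
$$\mathbf E[R_T]\le ne^{-\delta^2T/40}\le1/100.$$
A failed search has $R_T\ge1$, so Markov's inequality completes the proof. ∎

*Remark.* The "no query left behind" guarantee of [2, 19] is available for any finite set $\mathcal X$ of possible queries. Build $O(\log(|\mathcal X|/\beta))$ independent trees. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every $x\in\mathcal X$ is answered correctly by at least $90\%$ of them. A query may then use a random tree, or use all of them and be deterministic. For our matrices, $\log|\mathcal X|=O(m^2B)$.

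## 3. ANN searching in nonpositive curvature.

A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Let $M$ be one, of dimension $D$. At every $b\in M$, the exponential map $\exp_b$ is a diffeomorphism from the tangent space onto $M$. We identify this tangent space isometrically with $\mathbb R^D$. By the Cartan–Hadamard and Rauch theorems, the inverse map $\log_b$ satisfies
$$\|\log_bx\|=d(b,x),\qquad\|\log_bx-\log_bu\|\le d(x,u). \tag{4}$$
We assume that $d$, $\exp$ and $\log$ can be evaluated in time $t_M\ge D$, and that a point occupies $O(t_M)$ words.

### 3.1. Part I: Finding the origin.

Given $Q$ and $w$, write
$$\bar q(b)=\sum_u w(u)\log_bu,\qquad H(b)=\tfrac12\sum_uw(u)\,d(b,u)^2 .$$
We use two standard facts [15]. The gradient of $\frac12d(\cdot,u)^2$ at $b$ is $-\log_bu$. If all sectional curvatures lie in $[-1,0]$, its Hessian has norm at most $1+d(b,u)$.

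**LEMMA 2.** *Some $b\in M$ has $\bar q(b)=0$. If the curvatures lie in $[-1,0]$ and $R=\operatorname{diam}Q$, then for any $\tau>0$ a point with $\|\bar q(b)\|\le\tau R$ can be found in at most $(1+2R)/\tau^2$ gradient steps.*

*Proof.* The function $H$ has compact sublevel sets, and its gradient $-\bar q$ vanishes at a minimum.

For the algorithm, start at a point of $Q$, so that $H(b)\le R^2/2$. While this inequality holds, the vector $v=\bar q(b)$ satisfies
$$\|v\|\le\sum_uw(u)\,d(b,u)\le R.$$
Along the geodesic $a\mapsto\exp_b(av)$, $0\le a\le1$, the average distance to $Q$ is therefore at most $2R$. Hence the second derivative of $H$ along it is at most $(1+2R)\|v\|^2$. The step $a=1/(1+2R)$ decreases $H$ by at least $\|v\|^2/(2(1+2R))$. Since $H\ge0$, at most $(1+2R)/\tau^2$ steps can have $\|v\|>\tau R$. ∎

### 3.2. Part II: A poor candidate forces an acute angle.

**LEMMA 3.** *Every triple $(Q,w,\Delta)$ in $M$ has a $(\sqrt2+\varepsilon,\ \varepsilon/1920)$-test in dimension $D$.*

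*Proof.* Choose $b$ with $\|\bar q(b)\|\le\varepsilon\Delta/960$, and let $z$ be a point of $Q$ closest to $b$. Define
$$f(x)=\frac{\log_bx}{\|\log_bx\|},\qquad g(u)=\frac{\log_bu}{2\Delta},$$
with $f(b)=0$. By (4), $\|\log_bu-\bar q(b)\|\le\Delta$ for $u\in Q$, so $\|g(u)\|\le1$.

Assume the premise of (1) with $c=\sqrt2+\varepsilon$, and put $y=\log_bx$ and $q=\log_bu$. The choice of $z$ gives $d(x,z)\le\|y\|+\|q\|$. Thus
$$\|y-q\|\le d(x,u)<(\|y\|+\|q\|)/c .$$
It follows that
$$2\langle y,q\rangle=\|y\|^2+\|q\|^2-\|y-q\|^2\ge\Big(\frac12-\frac1{c^2}\Big)(\|y\|+\|q\|)^2\ge\frac\varepsilon5(\|y\|+\|q\|)^2 .$$
The right-hand side is positive, so $y\ne0$. It is also at least $\frac\varepsilon5\|y\|\cdot\frac{\Delta}{48}$, so $\langle f(x),q\rangle\ge\varepsilon\Delta/480$. Subtracting $\langle f(x),\bar q(b)\rangle$ and dividing by $2\Delta$ proves (1). ∎

The map $f$ is described by the single point $b$. Lemmas 1–3 now give the following.

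**THEOREM 1.** *For $n$ points $P$ in a Hadamard manifold, there is a randomized $(\sqrt2+\varepsilon)$-ANN structure of size $t_M\,n^{O(\varepsilon^{-2})}$ with query time $O(t_M\,\varepsilon^{-2}\log n)$. If the curvatures lie in $[-1,0]$, it can be built in time $t_M(1+\operatorname{diam}P)\,n^{O(\varepsilon^{-2})}$.*

### 3.3. Positive definite matrices.

The set $\mathcal P_m$ of real symmetric positive definite matrices, with distance $d_{\mathcal P}$, is a Hadamard manifold on which $A\mapsto NAN^T$ is an isometry for every invertible $N$ [10, Chapter 6]. Identify its tangent spaces with the symmetric matrices under the Frobenius norm. Then
$$\log_bx=\log(b^{-1/2}xb^{-1/2}),\qquad\exp_bv=b^{1/2}e^vb^{1/2},$$
so $t_M=O(m^3)$. The curvature of the plane spanned by orthonormal $v,v'$ is $-\frac14\|vv'-v'v\|_2^2$, which lies in $[-1,0]$.

An integer matrix in $\mathcal P_m$ has determinant at least $1$. Its eigenvalues therefore lie between $(m2^B)^{-(m-1)}$ and $m2^B$, and so $\operatorname{diam}P\le\operatorname{poly}(m,B)$.

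**COROLLARY 1.** *Positive definite integer matrices under $d_{\mathcal P}$ have a randomized $(\sqrt2+\varepsilon)$-ANN structure with preprocessing time $n^{O(\varepsilon^{-2})}\operatorname{poly}(m,B)$ and query time $O(\varepsilon^{-2}m^3\log n)$.*

## 4. ANN searching under rank and Schatten distances.

Schoenberg [22] showed that, for vectors and $0<p\le2$, the quantity $\|a-a'\|_p^p$ is a squared Hilbert distance. For matrices and $p<2$ this is false. We show that it becomes true, to any accuracy, when Hilbert space is replaced by a Hadamard manifold.

### 4.1. An embedding by shears.

For a real $m\times m$ matrix $A$, define
$$N_A=\begin{pmatrix}I&0\\2A&I\end{pmatrix},\qquad\Phi(A)=N_AN_A^T\in\mathcal P_{2m}.$$
Let $\varphi(t)=(\operatorname{arcsinh}t)^2$.

**LEMMA 4.** *If $\sigma_1,\dots,\sigma_m$ are the singular values of $A'-A$, then*
$$d_{\mathcal P}(\Phi(A),\Phi(A'))^2=8\sum_i\varphi(\sigma_i).$$

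*Proof.* We have $N_A^{-1}N_{A'}=N_{A'-A}$, so the distance equals $d_{\mathcal P}(I,\Phi(A'-A))$. Take a singular value decomposition $A'-A=U\Sigma V^T$. Conjugation by the orthogonal matrix $\operatorname{diag}(V,U)$ splits $N_{A'-A}$ into the blocks $\left(\begin{smallmatrix}1&0\\2\sigma_i&1\end{smallmatrix}\right)$. The corresponding block of $\Phi(A'-A)$ has determinant $1$ and trace $2+4\sigma_i^2$. Its eigenvalues are therefore $\exp(\pm2\operatorname{arcsinh}\sigma_i)$. ∎

We also need the range of the singular values. For a difference $C$ of two input matrices, each is at most $m2^{B+1}$. If $C\ne0$, the product of the squares of the nonzero ones is a positive integer, since up to sign it is a coefficient of the characteristic polynomial of $C^TC$. Hence every nonzero singular value lies in
$$[1/\Lambda,\ \Lambda],\qquad\Lambda=(m2^{B+1})^m. \tag{5}$$

### 4.2. Rank.

Under a very large magnification, $\varphi$ no longer distinguishes one nonzero singular value from another. Set $K=(3\Lambda)^{\lceil1/\varepsilon\rceil}$. For $t\ge1$ we have $\ln t\le\operatorname{arcsinh}t\le\ln(3t)$. So $\operatorname{arcsinh}(K\sigma)$ lies within a factor $1\pm\varepsilon$ of $\ln K$ for all $\sigma$ in the range (5). By Lemma 4, for $A\neq A'$,
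$$(1-\varepsilon)^2\le\frac{d_{\mathcal P}(\Phi(KA),\Phi(KA'))^2}{8(\ln K)^2\operatorname{rank}(A-A')}\le(1+\varepsilon)^2 .$$

Apply Theorem 1 to the points $\Phi(KA)$, whose diameter is $O(\sqrt m\ln K)$. The resulting approximation for rank is
$$(\sqrt2+\varepsilon)^2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2=2+O(\varepsilon).$$
Rescaling $\varepsilon$ gives the next theorem.

**THEOREM 2.** *Integer matrices under the rank distance over $\mathbb Q$ have a randomized $(2+\varepsilon)$-ANN structure with preprocessing time $n^{O(\varepsilon^{-2})}\operatorname{poly}(m,B)$ and query time $O(\varepsilon^{-2}m^3\log n)$.*

### 4.3. The case $0<p<2$.

Here we combine many magnifications. Let $\lambda=1+\varepsilon$ and
$$\Psi(\sigma)=\sum_{j\in\mathbb Z}\lambda^{-jp}\varphi(\lambda^j\sigma).$$
With $a=\min\{2-p,\ p/2\}$, we have
$$t^{-p}\varphi(t)=O_p\big(\min\{t,1/t\}^a\big), \tag{6}$$
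so the series converges. The function $\Psi$ is increasing and satisfies $\Psi(\lambda\sigma)=\lambda^p\Psi(\sigma)$. Hence
$$\lambda^{-p}\le\frac{\Psi(\sigma)}{\Psi(1)\,\sigma^p}\le\lambda^p\qquad(\sigma>0).$$

For $\sigma$ in the range (5), estimate (6) shows that the terms with $|j|>J$ sum to $O_p\big(\varepsilon^{-1}(\Lambda\lambda^{-J})^a\big)\sigma^p$. This is at most $\varepsilon\sigma^p$ for some $J=O_p(\varepsilon^{-1}\log(\Lambda/\varepsilon))$. Since $\Psi(1)\ge\varphi(1)>1/2$, Lemma 4 yields
$$\sum_{|j|\le J}\frac{\lambda^{-jp}}{8\Psi(1)}\,d_{\mathcal P}\big(\Phi(\lambda^jA),\Phi(\lambda^jA')\big)^2=(1\pm O(\varepsilon))\,\|A-A'\|_p^p. \tag{7}$$

The left-hand side is a squared distance in a product of $2J+1$ rescaled copies of $\mathcal P_{2m}$. This product is a Hadamard manifold, so the storage and query bounds of Theorem 1 apply.

For the preprocessing, run Lemma 2 separately in each unscaled factor, with $\tau=\varepsilon/(960\sqrt{2J+1})$. The diameter of the database there is $O(\sqrt m\log(\lambda^J\Lambda))$, so this takes polynomial time. Rescaling a factor preserves the relative accuracy $\tau$, and the diameter in each rescaled factor is at most the diameter in the product. The resulting point therefore has the accuracy needed in Lemma 3. By (7), the approximation for $\|\cdot\|_p^p$ is $2+O(\varepsilon)$.

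**THEOREM 3.** *Fix $0<p<2$. Integer matrices under the Schatten $p$-distance have a randomized $(2+\varepsilon)^{1/p}$-ANN structure with preprocessing time $n^{O(\varepsilon^{-2})}\operatorname{poly}(m,B)$ and query time $\operatorname{poly}(m,B,1/\varepsilon)\log n$.*

### 4.4. The case $2<p<\infty$.

Now we construct the tests directly, using the ordinary mean as the origin. Let $p'=p/(p-1)$, and write $\langle Y,C\rangle=\operatorname{tr}(Y^TC)$. The first step replaces this pairing by an inner product of bounded Euclidean vectors. For the related problem of estimating such pairings between vectors, see [3].

**LEMMA 5.** *For $0<\theta<1/2$ there are maps $F$ and $G$ into $\mathbb R^D$, where $D=O(m^2\log(m/\theta))$, computable in time $O(m^3\log(m/\theta))$, with the following property. Whenever $\|Y\|_{p'}\le1$ and $\|C\|_p\le1$,*
$$\|F(Y)\|\le1,\qquad\|G(C)\|\le\Gamma,\qquad|\langle F(Y),G(C)\rangle-\langle Y,C\rangle|\le3\theta,$$
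*where $\Gamma^2=\theta^{2-p}/(1-2^{p'-2})$.*

*Proof.* Take singular value decompositions $Y=\sum_iy_iu_iv_i^T$ and $C=\sum_jc_ju'_jv_j'^{\,T}$. Then
$$\langle Y,C\rangle=\sum_{i,j}y_ic_j\pi_{ij},\qquad\pi_{ij}=\langle u_i,u'_j\rangle\langle v_i,v'_j\rangle,$$
and $\sum_j|\pi_{ij}|\le1$ by Cauchy–Schwarz.

Let $\alpha$ range over the numbers $2^{-k}$ with $0\le k\le\lceil\log_2(m/\theta)\rceil$. Let $Y_\alpha$ retain the terms of $Y$ with $\alpha/2<y_i\le\alpha$, and let $C_\alpha$ retain the terms of $C$ with $c_j\ge\theta\alpha^{p'-1}$. Set
$$F(Y)=(\alpha^{p'/2-1}Y_\alpha)_\alpha,\qquad G(C)=(\alpha^{1-p'/2}C_\alpha)_\alpha .$$

Because $p'<2$, we have $\|F(Y)\|^2\le\sum_iy_i^{p'}\le1$. Summing a geometric series and using $(2-p')/(p'-1)=p-2$, we also have
$$\|G(C)\|^2=\sum_jc_j^2\sum_{\alpha:\ \alpha^{p'-1}\le c_j/\theta}\alpha^{2-p'}\le\sum_j\frac{c_j^2\,(c_j/\theta)^{p-2}}{1-2^{p'-2}}\le\Gamma^2 .$$

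The inner product $\langle F(Y),G(C)\rangle$ omits two kinds of terms $y_ic_j\pi_{ij}$. In the first kind, $y_i$ belongs to no level, so $y_i\le\theta/m$. These contribute at most $\theta$ in absolute value. In the second kind, $c_j<\theta\alpha^{p'-1}\le2\theta y_i^{p'-1}$. These contribute at most $2\theta\sum_iy_i^{p'}\le2\theta$. ∎

**LEMMA 6.** *Under the Schatten $p$-norm, every triple $(Q,w,\Delta)$ has a $(3+\varepsilon,\delta)$-test with $\delta=\Omega_p(\varepsilon^{p/2})$.*

*Proof.* Let $b=\sum_uw(u)u$, and let $z\in Q$ be closest to $b$. Note that $\|u-b\|_p\le\Delta$ for $u\in Q$. For a query $x$, use the singular value decomposition of $x-b$ to choose $Y$ with $\|Y\|_{p'}\le1$ and $\langle Y,x-b\rangle=\|x-b\|_p$. With $\theta=\varepsilon/4608$, put
$$f(x)=F(Y),\qquad g(u)=G\big((u-b)/\Delta\big)/\Gamma .$$

Assume the premise of (1), and write $r=\|x-u\|_p$ and $r'=\|x-z\|_p$. Then
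$$r'\le\|x-b\|_p+\|u-b\|_p\le2\|x-b\|_p+r .$$
Consequently,
$$\langle Y,u-b\rangle\ge\|x-b\|_p-r\ge\frac{r'-3r}2\ge\frac{\varepsilon r'}8\ge\frac{\varepsilon\Delta}{384}.$$
The $w$-average of $\langle Y,v-b\rangle$ over $v\in Q$ is zero. By Lemma 5, the inner product in (1) is at least $(\varepsilon/384-6\theta)/\Gamma=\varepsilon/(768\Gamma)$. ∎

Together with the tree lemma, this proves the following.

**THEOREM 4.** *Fix $2<p<\infty$. Matrices under the Schatten $p$-norm have a randomized $(3+\varepsilon)$-ANN structure with preprocessing time $n^{O_p(\varepsilon^{-p})}\operatorname{poly}(m)$ and query time $O_p(\varepsilon^{-p}m^3\log(m/\varepsilon)\log n)$.*

## 5. Lower bounds.

The *orthogonal vectors hypothesis* (OVH) states that for every $\gamma>0$ there is a constant $C$ for which the following problem has no randomized $O(n^{2-\gamma})$-time algorithm: given two sets of $n$ vectors in $\{0,1\}^N$, where $N=\lceil C\log n\rceil$, decide whether some vector of the first set is orthogonal to some vector of the second. It follows from the randomized strong exponential time hypothesis [24]. We assume it for the machine model in which the data structure runs. The reduction itself is deterministic and produces matrices with bounded integer entries.

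We use Rubinstein's Merlin–Arthur protocol for set disjointness [21]. Alice holds $a\in\{0,1\}^N$ and Bob holds $v\in\{0,1\}^N$. For each $2\le k\le N$ there is a computationally efficient protocol with the following steps.

1. Merlin sends Alice an advice string $\mu$ of $O(N\log k/k)$ bits.
2. Alice and Bob toss $O(\log N)$ shared coins.
3. Bob sends Alice $O(k\log k)$ bits, and Alice accepts or rejects.

If $\langle a,v\rangle=0$, some advice makes Alice accept with probability $1$. Otherwise she accepts with probability at most $1/2$, whatever the advice.

### 5.1. Encoding the protocol by commutation.

Let $\mathsf Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Consider a pair $(Y,W)$ of symmetric matrices with $Y^2=W^2=I$.

- The pair has *type C* if $Y$ and $W$ commute and their four joint eigenvalues $(\pm1,\pm1)$ have equal multiplicities.
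- The pair has *type A* if it is orthogonally equivalent to a direct sum of copies of $(\mathsf Z,\mathsf X)$.

**LEMMA 7.** *Fix $C,\beta,\zeta>0$, and let $n$ be large. There are a set of at most $n^\beta$ advice strings, an integer $L=(\log n)^{O(1)}$, and maps*
$$(a,\mu)\mapsto(Y_1,\dots,Y_L),\qquad v\mapsto(W_1,\dots,W_L),$$
*computable in time $(\log n)^{O(1)}$, with the following properties.*

1. *The matrices have a common constant order and entries in $\{0,\pm1\}$. Each pair $(Y_l,W_l)$ has type C or type A.*
2. *If $\langle a,v\rangle=0$, then for some $\mu$ all $L$ pairs have type C.*
3. *If $\langle a,v\rangle\ne0$, then for every $\mu$ at most $\zeta L$ pairs have type C.*

*The same statement holds with the two types exchanged.*

*Proof.* Choose the constant $k$ so large that the advice has at most $\beta\log_2n$ bits. Repeat steps 2 and 3 a constant number of times to reduce the error to $\zeta$. Bob's combined message then lies in a set $\Sigma$ of constant size. Let $l=1,\dots,L$ index the outcomes of the coins. Let $e_l\in\Sigma$ be Bob's message, and let $S_l\subseteq\Sigma$ be the set of messages that Alice accepts.

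We work in a tensor product of copies of $\mathbb R^2$ indexed by $\Sigma$ and one extra position $*$. Let $Y_l$ have the factor $\mathsf Z$ at $*$ and at every position of $\Sigma\setminus S_l$, and the identity elsewhere. Let $W_l$ have the factor $\mathsf X$ at position $e_l$, and the identity elsewhere.

If $e_l\in S_l$, the two matrices commute, and $Y_l$, $W_l$ and $Y_lW_l$ all have trace zero. This is type C. If $e_l\notin S_l$, they anticommute. For an orthonormal basis $(y_i)$ of the $+1$ eigenspace of $Y_l$, the pairs $(y_i,W_ly_i)$ then exhibit type A. Replacing $S_l$ by its complement exchanges the types. ∎

### 5.2. Measuring the gap.

We turn each list into a block diagonal matrix. Rank, $\|\cdot\|_p^p$ and $d_{\mathcal P}^2$ are all additive over blocks. The following table gives the cost of one block, divided by its order.

| Cost | Query block | Database block | Type C | Type A |
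|---|---|---|---|---|
| rank | $Y$ | $W$ | $1/2$ | $1$ |
| $\Vert\cdot\Vert_p^p$ | $Y$ | $W$ | $2^{p-1}$ | $2^{p/2}$ |
| $d_{\mathcal P}^2$ | $e^{tY}$ | $e^{tW}$ | $2t^2$ | $\ge(2t-2)^2$ |
| $\Vert\cdot\Vert_p^p$ | $2E-I$ | $-2E'$ | $\ge3^p4^{-j}$ | $\le(1+2^{1-j/2})^p$ |

Here $t\ge1$, $j$ is a positive integer, $E=(\frac{I+Y}2)^{\otimes j}$, and $E'=(\frac{I+W}2)^{\otimes j}$.

**Rows 1 and 2.** In type C, half of the singular values of $Y-W$ equal $2$ and the others vanish. In type A, $(Y-W)^2=2I$.

**Row 3.** In type C, the distance is $t\|Y-W\|_2$. In type A, the matrix $e^{-t\mathsf Z}e^{t\mathsf X}$ has determinant $1$ and trace $2\cosh^2t$. Its eigenvalues are $e^{\pm s}$, where $e^s\ge\cosh^2t\ge e^{2t}/4$, so $s\ge2t-2$. To obtain integer entries, take $t=\ln K$ for an integer $K$ and multiply all blocks by $2K$. This preserves distances, and $2Ke^{tY}=(K^2+1)I+(K^2-1)Y$.

**Row 4.** The difference of the blocks is $2E+2E'-I$. In type C, it has eigenvalue $3$ on a $4^{-j}$ fraction of the space. In type A, the orthogonal projections $E$ and $E'$ satisfy $\|EE'\|_{\rm op}=2^{-j/2}$. Hence
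$$\|E+E'\|_{\rm op}=\left\|\begin{pmatrix}E&EE'\\E'E&E'\end{pmatrix}\right\|_{\rm op}\le1+2^{-j/2},$$
and the spectrum of the difference lies in $[-1,\ 1+2^{1-j/2}]$.

In each row, use the version of Lemma 7 in which orthogonal pairs receive the cheaper type. An orthogonal pair with the right advice is then at distance at most some known value $r$. Every nonorthogonal pair, with any advice, is at distance at least $c'r$. As $\zeta\to0$, and as $t\to\infty$ in row 3, the ratio $c'$ can be brought arbitrarily close to
$$2,\qquad2^{|1/p-1/2|},\qquad\sqrt2,\qquad\frac{3\,(4p^4)^{-1/p}}{1+2/p}, \tag{8}$$
respectively. In row 4 we have taken $p>2$ and $j=\lceil2\log_2p\rceil$, and we use this row only when its ratio exceeds $1$. In all cases $m=(\log n)^{O(1)}$ and $B=O(1)$.

### 5.3. The reduction.

Suppose that a factor $c\ge1$ below the relevant value in (8) is attainable, with query exponent $1-\gamma$, where $0<\gamma<1$. Fix the parameters above so that $c'>c$. Split Bob's vectors into groups of size about $n^\alpha$, and build a structure on the matrices of each group. For a small enough constant $0<\alpha<1/2$, independent of $C$, the total preprocessing time is $O(n^{3/2})$.

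Take $\beta=\alpha\gamma/2$. For every vector $a$ of Alice and every advice string $\mu$, query every group, and check directly whether a vector $v$ encoded by the returned matrix is orthogonal to $a$. This never reports a false pair. If an orthogonal pair exists, one of the queries has a database matrix within distance $r$. With probability at least $0.99$, that query returns a matrix at distance less than $c'r$, which must encode a vector orthogonal to $a$.

The total query time is
$$n^{1+\beta}\cdot n^{1-\alpha}\cdot n^{\alpha(1-\gamma)+o(1)}=n^{2-\alpha\gamma/2+o(1)}.$$
The exponent does not depend on $C$, contradicting OVH. With Corollary 1 and Theorems 2–4, this proves our main result.

**THEOREM 5.** *Assume OVH. For integer matrices, the threshold of the affine-invariant distance is exactly $\sqrt2$, and the threshold of the rank distance is exactly $2$. The threshold $c_p$ of the Schatten $p$-distance satisfies*
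$$2^{1/p-1/2}\le c_p\le2^{1/p}\qquad(0<p<2),$$
$$\max\Big\{2^{1/2-1/p},\ \frac{3\,(4p^4)^{-1/p}}{1+2/p}\Big\}\le c_p\le3\qquad(2<p<\infty).$$
*In particular, $c_p>1$ for every finite $p\ne2$, and $c_p=3-O(p^{-1}\log p)$ as $p\to\infty$.*

## 6. Concluding remarks.

**The remaining gaps.** We have not determined $c_p$ for any fixed $p\ne2$. The nuclear norm, whose threshold lies in $[\sqrt2,2]$ under OVH, is the natural first case.

**Storage and randomness.** Theorem 1 has the same $n^{O(\varepsilon^{-2})}$ dependence as the Euclidean structure of [2], and it does not answer the question raised there of reducing that storage. We also do not know how to construct the tree deterministically in polynomial time. The difficulty is that each projection changes the coordinate system in which the next one is taken.

**Finite fields.** The embedding of section 4 uses positive definite matrices, so the proof of Theorem 2 does not extend to positive characteristic.

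**QUESTION 1.** *Is any constant approximation attainable for the rank distance over* GF(2)*?*
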